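\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\A{\mathcal{A}}
\def\phi{\varphi}
\def\true{\mathsf{True}}
\def\DNF{\mathit{DNF}}
\newcommand{\tran}[1]{\xrightarrow{#1}}

\title{On the Correctness of the DNF-based Translation from LTL to B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the translation from LTL to B\"uchi automata of Li, Pu,
Zhang, Wang, He and Larsen. Its transitions come from a disjunctive normal
form (DNF), and acceptance is decided by \emph{obligation sets} of literals.
We give a short, self-contained proof that the translation is correct. As in
the original, formulas are in negation normal form and occurrences of a
literal are kept distinct, so the number $n$ of subformulas counts
occurrences. One structural induction replaces the original analysis of
looping formulas. We recover the bound of $2^{2n+1}$ states, and of $2^{n+1}$
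states for Until-free or Release-free formulas. We also recover the original
central theorem, with obligations evaluated on the loops themselves, and show
that it fails without this proviso.
\end{abstract}

\section{Introduction}

Automata-based model checking~\cite{VW86} starts by turning a formula of
Linear Temporal Logic (LTL) into a B\"uchi automaton. The transitions follow
readily from the expansion laws of the temporal operators. The delicate part
is acceptance, which is usually defined by checking that no Until formula is
put off forever.

Li et al.~\cite{Li12} proposed a different acceptance condition. Their
automaton $\A_\lambda$ collects the literals on the transitions it takes. It
visits an accepting state whenever these include an \emph{obligation} of the
current formula, which is a set of literals read off from the syntax. Their
main result is that $\A_\lambda$ accepts exactly the models of $\lambda$ and
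has at most $2^{2n+1}$ states~\cite[Theorems 5 and 6]{Li12}. Here $\lambda$
is in negation normal form, occurrences of literals are distinguished by
position, and $n$ is the resulting number of subformulas. Soundness is not
evident, because an accepting run \emph{can} put off an Until formula forever.

In this paper we prove that result, for the same automaton, from one
observation. \emph{If a subformula is expanded infinitely often and its
parent is not, then it is carried along at almost every step}, since
eventually nothing else can reintroduce it. By induction, such a subformula
holds at almost every position. Truth at almost every position then passes up
the syntax tree by the very rules that define obligations, and so reaches the
right argument of the Until formula that was put off.

The proof consists of three short lemmas and relies on no outside result. It
also yields the theorem of~\cite{Li12} on Until-free and Release-free
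formulas, and the central theorem of~\cite{Li12} in the reading explained in
Remark~\ref{rem:reading}.

\subsubsection*{Related Work}
The construction and the theorems are those of~\cite{Li12}. The proof there,
the only earlier one for this automaton that we know, has thirteen auxiliary
lemmas in its appendix, eight of them for soundness. Obligation sets were
later applied to satisfiability checking~\cite{Li13}; we know that work
through its restatement in~\cite{Li14} and have not compared its proofs. One
of its results says that repeating a consistent obligation forever gives a
model~\cite[Theorem 1]{Li14}. Our upward step is a variant of this fact, with
subformulas in the place of literals.

The two classical translations use tableaux~\cite{GPVW95} and very weak
alternating automata~\cite{GO01}. They already achieve $O(n2^n)$ states, so
the substance of the theorem lies in the correctness of this particular
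automaton. From them we take the sets of expanded subformulas, the routine
cases of the truth lemma, and the choice of a run guided by a model;
see~\cite[Section 3.1]{Li15} for a formulation close to ours. Our recursion
for the DNF is essentially that for the linear factors of Sulzmann and
Thiemann~\cite{ST17}. A joint induction over what holds infinitely often and
what holds almost always also underlies the Master Theorem of Esparza,
K\v{r}et\'{\i}nsk\'y and Sickert~\cite{EKS18}, which concerns different
automata.

\subsubsection*{Organization of the paper.}
Section~\ref{sec:example} shows the argument on an example, and
Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:main} presents
the automata and the results. Section~\ref{sec:discussion} compares the proof
with earlier ones, and Section~\ref{sec:conclusion} concludes. All proofs are
given in Appendix~\ref{sec:proofs}.

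\section{A Running Example}\label{sec:example}

Let $\vartheta=Gb\wedge Gc$, $\mu=a\,U\,\vartheta$ and $\lambda=G\mu$. With
conjunctions written as sets, one path on the word $\{a,b,c\}^\omega$ is
\[
\{\lambda\}\tran{b,c}\{\lambda,Gb,Gc\}\tran{a,b,c}\phi
\tran{a,b,c}\phi\tran{a,b,c}\cdots,
\qquad \phi=\{\lambda,\mu,Gb,Gc\}.
\]
The first step expands $\mu$ into $\vartheta$. Every later step expands it
into $a\wedge X\mu$, so $\vartheta$ is never expanded again. Yet each state
has the single obligation $\{b,c\}$, which each step meets, and the automaton
accepts along this path.

To see why it is right to do so, ask where the late labels $b$ and $c$ come
from. They come from $Gb$ and $Gc$. Their parent $\vartheta$ no longer
introduces these formulas, so both must be present at every late step. Hence
they hold at all late positions, and in particular at the \emph{same}
positions. So $\vartheta$ holds there too, and $\mu$ is satisfied.

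\section{B\"uchi Automata, LTL and the Normal Form}\label{sec:pre}

\subsection{B\"uchi Automata}

A B\"uchi automaton accepts an infinite word if some run on it from an
initial state visits accepting states infinitely often. For
$\xi=\omega_0\omega_1\ldots$ put $\xi^k=\omega_0\ldots\omega_{k-1}$ and
$\xi_k=\omega_k\omega_{k+1}\ldots$. ``Almost all'' means all but finitely many.

\subsection{Linear Temporal Logic}

Formulas are built from literals $a,\neg a$ with $\wedge,\vee,X,U,R$, and
letters are sets of atoms. The constants $\mathit{tt}$ and $\mathit{ff}$ may
be used as further literals, and $G\psi$ stands for $\mathit{ff}\,R\,\psi$.
We say that $\psi$ \emph{holds at} $i$ if $\xi_i\models\psi$. A literal holds
at $i$ if it is true in $\omega_i$, the Boolean connectives are as usual, and:
\begin{itemize}
\item $X\psi_1$ holds at $i$ iff $\psi_1$ holds at $i+1$;
\item $\psi_1U\psi_2$ holds at $i$ iff, for some $k\ge i$, $\psi_2$ holds at
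$k$ and $\psi_1$ holds at all $j$ with $i\le j<k$;
\item $\psi_1R\psi_2$ holds at $i$ iff $\psi_2$ holds at all $j\ge i$ or, for
some $k\ge i$, $\psi_1$ holds at $k$ and $\psi_2$ holds at all $j$ with
$i\le j\le k$.
\end{itemize}
These definitions give the expansion laws
\[
\psi_1U\psi_2\equiv\psi_2\vee(\psi_1\wedge X(\psi_1U\psi_2)),\quad
\psi_1R\psi_2\equiv(\psi_1\wedge\psi_2)\vee(\psi_2\wedge X(\psi_1R\psi_2)).
\]

\textbf{Notations.} Fix the input formula $\lambda$. As required
in~\cite[Section 3.2]{Li12}, different occurrences of a literal are different
syntactic objects with the same truth value. The subformulas of $\lambda$ are
thus the \emph{nodes} of its syntax tree, and the literals are its
\emph{leaves}. Let there be $n$ nodes and $m$ leaves. The children of an inner
node $\psi$ are written $\psi_1,\psi_2$. A node is \emph{Boolean} if it is a
conjunction or a disjunction.

A set $\phi$ of nodes denotes their conjunction, and $\true$ is the empty
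set. When $\lambda$ is used as a state, it means the set of its top-level
conjuncts.

\subsection{Disjunctive Normal Form}

A \emph{clause} is a pair $(\alpha,\phi)$ of a set of leaves and a set of
nodes, read as $\alpha\wedge X\phi$. For sets of clauses let
$C\otimes C'=\{(\alpha\cup\alpha',\phi\cup\phi')\mid
(\alpha,\phi)\in C,\ (\alpha',\phi')\in C'\}$.
The following is the normal form of~\cite[Section 3.3]{Li12}. The function $N$
performs its second stage, which moves disjunctions out of $X$.

\begin{definition}[DNF]\label{def:dnf}
For a node $\psi$, define $\DNF(\psi)$ and $N(\psi)$ by
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\psi & \DNF(\psi) & N(\psi)\\ \hline
\text{leaf} & \{(\{\psi\},\emptyset)\} & \{(\emptyset,\{\psi\})\}\\
\psi_1\wedge\psi_2 & \DNF(\psi_1)\otimes\DNF(\psi_2) & N(\psi_1)\otimes N(\psi_2)\\
\psi_1\vee\psi_2 & \DNF(\psi_1)\cup\DNF(\psi_2) & N(\psi_1)\cup N(\psi_2)\\
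X\psi_1 & N(\psi_1) & \{(\emptyset,\{\psi\})\}\\
\psi_1U\psi_2 & \DNF(\psi_2)\cup(\DNF(\psi_1)\otimes N(\psi)) & \{(\emptyset,\{\psi\})\}\\
\psi_1R\psi_2 & \DNF(\psi_2)\otimes(\DNF(\psi_1)\cup N(\psi)) & \{(\emptyset,\{\psi\})\}
\end{array}
\]
For a set of nodes, $\DNF(\phi)=\bigotimes_{\psi\in\phi}\DNF(\psi)$. In
particular $\DNF(\true)=\{(\emptyset,\emptyset)\}$.
\end{definition}

The clauses $(\alpha,\phi')$ of $\DNF(\phi)$ are the outcomes of
\emph{derivations}: run the recursion and choose one side of each union that
is met. Then $\alpha$ is the set of leaves on which $\DNF$ is called, and
$\phi'$ is the set of non-Boolean nodes on which $N$ is called. Different
calls on one node may choose differently. An Until or Release node $\psi$ is
\emph{postponed} in a derivation if some call $\DNF(\psi)$ chooses the side
containing $N(\psi)$.

\section{Correctness of the \emph{DNF-based} Construction}\label{sec:main}

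\subsection{Transition Systems and Their Paths}

\begin{definition}[Transition system]
Write $\phi\tran{\alpha}\phi'$ if $(\alpha,\phi')\in\DNF(\phi)$. This
transition \emph{reads} every letter in which all leaves of $\alpha$ are
true. The system $TS_\lambda$ consists of the initial state $\lambda$ and the
sets reachable from it. An \emph{expansion path on $\xi$} is an infinite path
$\lambda=\phi_0\tran{\alpha_0}\phi_1\tran{\alpha_1}\cdots$ whose step $i$
reads $\omega_i$ for all $i\ge0$.
\end{definition}

Given an expansion path, fix a derivation for each step and define:
\begin{itemize}
\item $H_i$, the set of nodes on which $\DNF$ is called in step $i$ or $N$ is
called in step $i-1$; these are the nodes that the path claims to hold at $i$;
\item $I$, the set of nodes lying in infinitely many $H_i$;
\item $S$, the set of leaves lying in infinitely many $\alpha_i$.
\end{itemize}
As there are finitely many nodes, $H_i\subseteq I$ and $\alpha_i\subseteq S$
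for almost all $i$.

\begin{lemma}\label{lem:path}
Every expansion path has the following properties.
\begin{enumerate}
\item $\phi_i\subseteq H_i$, and $\alpha_i$ is the set of leaves in $H_i$.
Hence $S$ is the set of leaves in $I$.
\item Let $\psi\in H_i$.
\begin{itemize}
\item If $\psi=\psi_1\wedge\psi_2$, both children are in $H_i$.
\item If $\psi=\psi_1\vee\psi_2$, some child is in $H_i$.
\item If $\psi=X\psi_1$, then $\psi_1\in H_{i+1}$.
\item If $\psi=\psi_1U\psi_2$, then $\psi_2\in H_i$, or both $\psi_1\in H_i$
and $\psi\in\phi_{i+1}$.
\item If $\psi=\psi_1R\psi_2$, then $\psi_2\in H_i$, and also $\psi_1\in H_i$
or $\psi\in\phi_{i+1}$.
\end{itemize}
\item A node of $I$ with no parent in $I$ is postponed at almost every step,
and so lies in almost all $H_i$.
\end{enumerate}
\end{lemma}

The first two items are the usual tableau conditions. The third is the
observation from the introduction. In the running example it applies to $Gb$
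and $Gc$, whose parent $\vartheta$ lies in $H_0$ only.

\subsection{Automata for Release-free and Until-free Formulas}

For these fragments it is enough to choose accepting states in $TS_\lambda$.

\begin{theorem}[{cf.~\cite[Theorem 3]{Li12}}]\label{thm:fragments}
If $\lambda$ is Until-free, let all states of $TS_\lambda$ be accepting. If
$\lambda$ is Release-free, let only $\true$ be accepting. Either automaton
accepts exactly the models of $\lambda$ and has at most $2^n\le 2^{n+1}$ states.
\end{theorem}

\subsection{The Central Theorem}

\begin{definition}\label{def:sat}
A set of children of an inner node $\psi$ is \emph{sufficient} if it contains
both children when $\psi$ is a conjunction, some child when $\psi$ is a
disjunction or a Next formula, and $\psi_2$ when $\psi$ is an Until or Release
formula.

Let $T$ be a set of leaves. For a leaf $\psi$, write $T\models_f\psi$ if
$\psi\in T$. For an inner node $\psi$, write $T\models_f\psi$ if its children
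$\chi$ with $T\models_f\chi$ form a sufficient set. For a set of nodes, write
$T\models_f\phi$ if $T\models_f\psi$ for all $\psi\in\phi$.
\end{definition}

These are the five rules of~\cite[Definition 6]{Li12}. The relation is
monotone in $T$, and $T\models_f\true$ always holds. Call an expansion path
\emph{good} if $S\models_f\phi_i$ for infinitely many $i$. The path of the
running example is good, with $S=\{a,b,c\}$.

\begin{lemma}[Soundness]\label{lem:sound}
If there is a good expansion path on $\xi$, then $\xi\models\lambda$. For
Until-free $\lambda$, any expansion path on $\xi$ suffices.
\end{lemma}

\begin{lemma}[Completeness]\label{lem:complete}
If $\xi\models\lambda$, there is a good expansion path on $\xi$. Its
derivations can be chosen so that no Until node is postponed at almost every
step.
\end{lemma}

Cutting a good path into loops gives the central theorem.

\begin{theorem}[{Central Theorem, cf.~\cite[Theorem 4]{Li12}}]\label{thm:central}
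We have $\xi\models\lambda$ iff there are a state $\phi$, a path from
$\lambda$ to $\phi$ reading a prefix $\xi^k$, and a factorization
$\xi_k=\eta_1\eta_2\ldots$ into nonempty words, such that each $\eta_j$ is
read by a loop from $\phi$ to $\phi$ whose labels have a union $T_j$ with
$T_j\models_f\phi$.
\end{theorem}

\begin{remark}\label{rem:reading}
We take $T_j$ from the loop itself, as the appendix of~\cite{Li12} does. Read
literally, Definition~6 there would let $T_j$ come from any path that starts
in $\phi$ and reads $\eta_j$. The theorem would then be false. For
$\phi=aU(cRb)$ and $\eta=\{a\}\{a,b\}$, the loop
$\phi\tran{a}\phi\tran{a}\phi$ reads $\eta$. So does the path
$\phi\tran{a}\phi\tran{b}cRb$, and $\{a,b\}\models_f\phi$. But
$\eta^\omega\not\models\phi$. This point does not affect the definition of the
automaton.
\end{remark}

\subsection{Automata for General Formulas}

\begin{definition}[{Obligation sets~\cite[Definition 7]{Li12}}]
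For a leaf, $OS_\psi=\{\{\psi\}\}$. For inner nodes,
\begin{gather*}
OS_{X\psi_1}=OS_{\psi_1},\qquad
OS_{\psi_1U\psi_2}=OS_{\psi_1R\psi_2}=OS_{\psi_2},\qquad
OS_{\psi_1\vee\psi_2}=OS_{\psi_1}\cup OS_{\psi_2},\\
OS_{\psi_1\wedge\psi_2}=\{O_1\cup O_2\mid O_1\in OS_{\psi_1},\ O_2\in OS_{\psi_2}\}.
\end{gather*}
Sets of nodes follow the rule for conjunction, with $OS_{\true}=\{\emptyset\}$.
\end{definition}

The condition ``$O\subseteq T$ for some $O\in OS_\psi$'' obeys the recursion
of Definition~\ref{def:sat}, rule by rule. Therefore
\begin{equation}\label{eq:os}
T\models_f\phi\iff O\subseteq T\text{ for some }O\in OS_\phi.
\end{equation}

\begin{definition}[{The automaton $\A_\lambda$~\cite[Definition 9]{Li12}}]
States are pairs $\langle\phi,P\rangle$ of a state of $TS_\lambda$ and a set
of leaves. The initial state is $\langle\lambda,\emptyset\rangle$, and a state
is accepting iff $P=\emptyset$. Each transition $\phi\tran{\alpha}\phi'$ gives
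a transition from $\langle\phi,P\rangle$ to $\langle\phi',P'\rangle$ reading
the same letters, where
\[
P'=\begin{cases}
\emptyset & \text{if } O\subseteq P\cup\alpha \text{ for some } O\in OS_{\phi'}
\quad\text{(a \emph{reset})},\\
P\cup\alpha & \text{otherwise.}
\end{cases}
\]
\end{definition}

The accepting runs of $\A_\lambda$ turn out to be exactly the good paths, which
gives the main result.

\begin{theorem}[{Correctness and Complexity, cf.~\cite[Theorems 5, 6]{Li12}}]
\label{thm:main}
Let $\lambda$ be in negation normal form, with $n$ subformulas of which $m$ are
literals, occurrences being kept distinct. Then $\A_\lambda$ accepts $\xi$ iff
$\xi\models\lambda$, and $\A_\lambda$ has at most $2^{n+m}\le2^{2n+1}$ states.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof in~\cite{Li12} works one loop at a time. It arranges the conjuncts
of a looping formula in a chain of layers and transports $\models_f$ backwards
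along finite paths. It then runs two inductions over the layers, and finally
passes from loops to runs. We use the single set $S$ attached to the whole
path. No layers or finite-word lemmas are needed, and Theorem~\ref{thm:main}
does not depend on Theorem~\ref{thm:central}.

Choosing the path before the looping state also avoids a gap. Lemma~5
of~\cite{Li12} asserts that a model of $\phi$ which can loop at $\phi$ forever
can be cut into loops at $\phi$ that satisfy $\models_f$. When the labels are
taken from the loops, this fails for $aUb$ on $\{a,b\}^\omega$, where every
loop carries only $a$. Under the other reading, Lemma~4 there fails by
Remark~\ref{rem:reading}.

Compared with the usual tableau proof, soundness needs just one more inductive
claim, namely (B) in Appendix~\ref{sec:sound}. That claim uses the fact that a
node has only one parent, and this is why occurrences must be kept distinct.
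If they were identified, the automaton for $(a\vee b)\,U\,(a\wedge b)$ would
accept $(\{a\}\{b\})^\omega$, since it could collect the obligation $\{a,b\}$
from the left argument.

\section{Conclusion}\label{sec:conclusion}

With occurrences kept distinct, obligation sets are sound for a simple reason.
On an accepting run, a subformula with an obligation that is met again and
again is either expanded infinitely often or true at almost every position.
In both cases it is true infinitely often, which is all that a postponed Until
formula needs from its right argument.

\begin{thebibliography}{9}

\bibitem{EKS18}
J.~Esparza, J.~K\v{r}et\'{\i}nsk\'y, S.~Sickert.
One theorem to rule them all: A unified translation of LTL into
$\omega$-automata. LICS 2018. arXiv:1805.00748.

\bibitem{GO01}
P.~Gastin, D.~Oddoux. Fast LTL to B\"uchi automata translation. CAV 2001.

\bibitem{GPVW95}
R.~Gerth, D.~Peled, M.~Y.~Vardi, P.~Wolper.
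Simple on-the-fly automatic verification of linear temporal logic. PSTV 1995.

\bibitem{Li14}
J.~Li, G.~Pu, L.~Zhang, M.~Y.~Vardi, J.~He.
Fast LTL satisfiability checking by SAT solvers. arXiv:1401.5677, 2014.

\bibitem{Li12}
J.~Li, G.~Pu, L.~Zhang, Z.~Wang, J.~He, K.~G.~Larsen.
On the relationship between LTL normal forms and B\"uchi automata.
arXiv:1207.3866, 2012.

\bibitem{Li13}
J.~Li, L.~Zhang, G.~Pu, M.~Y.~Vardi, J.~He.
LTL satisfiability checking revisited. TIME 2013.

\bibitem{Li15}
J.~Li, S.~Zhu, G.~Pu, M.~Y.~Vardi.
SAT-based explicit LTL reasoning. arXiv:1507.02519, 2015.

\bibitem{ST17}
M.~Sulzmann, P.~Thiemann.
LTL semantic tableaux and alternating $\omega$-automata via linear factors.
arXiv:1710.06678, 2017.

\bibitem{VW86}
M.~Y.~Vardi, P.~Wolper.
An automata-theoretic approach to automatic program verification. LICS 1986.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

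\subsection{Proof of Lemma~\ref{lem:path}}

Step $i$ calls $\DNF$ on every member of $\phi_i$, and so on every non-Boolean
node on which step $i-1$ called $N$. Thus it calls $\DNF$ on every non-Boolean
node of $H_i$. Items 1 and 2 can now be read off the table in
Definition~\ref{def:dnf}.

For item 3, let $\psi\in I$ have no parent in $I$. Choose $i_0$ such that its
parent, if there is one, lies in no $H_i$ with $i\ge i_0$. Suppose that
$i\ge i_0$ and $\psi\in H_{i+1}$. A call $\DNF(\psi)$ in step $i+1$ cannot come
from the parent, so it can only come from $\psi\in\phi_{i+1}$. In any case,
then, $N(\psi)$ is called in step $i$. This call cannot come from the parent
either, as that would put the parent in $H_i\cup H_{i+1}$. So $\psi$ is
postponed in step $i$, and $\psi\in H_i$. Going backwards from arbitrarily late
sets $H_j$ containing $\psi$, we find that $\psi$ is postponed at every step
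$i\ge i_0$. \qed

\subsection{Proof of Lemma~\ref{lem:sound}}\label{sec:sound}

Fix a good path on $\xi$. Call a node \emph{stable} if it holds at almost all
positions. We prove two claims together, by structural induction on $\psi$:
\begin{itemize}
\item[(A)] for all $i$, if $\psi\in H_i$ then $\psi$ holds at $i$;
\item[(B)] if $S\models_f\psi$, then $\psi\in I$ or $\psi$ is stable.
\end{itemize}
Since $\phi_0\subseteq H_0$, claim (A) gives $\xi\models\lambda$.

\smallskip\noindent
\emph{Proof of (A).} A leaf in $H_i$ lies in $\alpha_i$ and so holds at $i$.
For $\wedge$, $\vee$ and $X$, use Lemma~\ref{lem:path}(2) and (A) for the
children. For $U$ and $R$, apply Lemma~\ref{lem:path}(2) at $i,i+1,\ldots$ in
turn. With (A) for the children, this yields the semantic condition for $\psi$
at $i$, except in one case:
\[
\psi=\psi_1U\psi_2,\quad\text{with }\psi_1\in H_j\text{ and }
\psi\in\phi_{j+1}\text{ for all }j\ge i.
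\]
Here $\psi_1$ holds at all $j\ge i$. As the path is good, $S\models_f\psi$,
that is, $S\models_f\psi_2$. By (B) and (A) for $\psi_2$, this node holds at
infinitely many positions. So $\psi$ holds at $i$.

\smallskip\noindent
\emph{Proof of (B).} Let $S\models_f\psi$ and $\psi\notin I$. Then $\psi$ is an
inner node, since $S\subseteq I$. Every child of $\psi$ that lies in $I$ is
stable, by Lemma~\ref{lem:path}(3) and (A). Hence, by (B) for the children,
every child $\chi$ with $S\models_f\chi$ is stable. The stable children
therefore form a sufficient set, and this makes $\psi$ stable. For $\wedge$,
$\vee$ and $X$ this is immediate. For $U$ and $R$, if $\psi_2$ holds at all
$j\ge k$, then so do $\psi_1U\psi_2$ and $\psi_1R\psi_2$.

\smallskip
Goodness was used only at Until nodes, which proves the second sentence of the
lemma. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

Let $\xi\models\lambda$. We build the derivations in order, with the invariant
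that step $i$ calls $\DNF$ only on nodes that hold at $i$, and $N$ only on
nodes that hold at $i+1$. The rules for $\wedge$ and $X$ preserve the
invariant. By the semantics of $\vee$ and the expansion laws, the rules for
$\vee$, $U$ and $R$ preserve it for some choice of side. We choose the left
side whenever it does so. The members of $\phi_{i+1}$ then hold at $i+1$, so
the construction continues. The result is an expansion path on $\xi$ in which
every node of $H_i$ holds at $i$.

Let $\psi=\psi_1U\psi_2\in H_i$, and let $k\ge i$ be the first position at
which $\psi_2$ holds. For $i\le j<k$ we have $\psi_2\notin H_j$, so
Lemma~\ref{lem:path}(2) gives $\psi\in H_k$. In step $k$ every call
$\DNF(\psi)$ takes the left side. Thus $\psi_2\in H_k$, and $\psi$ is not
postponed in step $k$. It follows that no Until node is postponed at almost
every step, and that the right child of an Until node in $I$ is in $I$.

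Together with Lemma~\ref{lem:path}(2), this shows that each inner node of $I$
has a sufficient set of children in $I$. The leaves in $I$ form $S$, so by
induction $S\models_f\psi$ for all $\psi\in I$. Since $\phi_i\subseteq I$ for
almost all $i$, the path is good. \qed

\subsection{Proof of Theorem~\ref{thm:fragments}}

States are sets of nodes, which gives the bound. The Until-free case is
immediate from Lemmas~\ref{lem:sound} and~\ref{lem:complete}.

Let $\lambda$ be Release-free. A path that reaches $\true$ stays there and is
good, so Lemma~\ref{lem:sound} applies. Conversely, on the path of
Lemma~\ref{lem:complete} no node is postponed at almost every step. By
Lemma~\ref{lem:path}(3), $I$ has no topmost node, so it is empty. Hence
$\phi_i=\true$ for almost all $i$. \qed

\subsection{Proof of Theorem~\ref{thm:central}}

If $\xi\models\lambda$, take a good path by Lemma~\ref{lem:complete}. Some
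state $\phi$ with $S\models_f\phi$ occurs on it infinitely often. Cut the path
at visits to $\phi$ so far apart that every leaf of $S$ occurs on each loop.
Then $S\subseteq T_j$, so $T_j\models_f\phi$.

Conversely, join the prefix and the loops into one expansion path. For large
$j$ we have $T_j\subseteq S$, so $S\models_f\phi$. The path is good, and
Lemma~\ref{lem:sound} applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

A state is a set of nodes paired with a set of leaves, which gives the bound.
A run on $\xi$ is an expansion path on $\xi$ together with the sets $P_i$ that
it determines. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it is enough
to show that the run is accepting iff the path is good. By~\eqref{eq:os}, step
$i$ is a reset iff $P_i\cup\alpha_i\models_f\phi_{i+1}$.

Suppose there are infinitely many resets. Then the run is accepting. After a
sufficiently late reset we always have $P_i\cup\alpha_i\subseteq S$, so each
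further reset gives $S\models_f\phi_{i+1}$. The path is good.

Suppose there are only finitely many. After the last one, $P_i$ only
accumulates labels, so $S\subseteq P_i$ for almost all $i$. As late steps are
not resets, $S\not\models_f\phi_{i+1}$ for almost all $i$, and the path is not
good. In particular almost all $\phi_i$ are nonempty, so $I\ne\emptyset$. By
Lemma~\ref{lem:path}(2), every inner node of $I$ has a child in $I$. Thus $I$
contains a leaf, and $S\ne\emptyset$. So $P_i\ne\emptyset$ for almost all $i$,
and the run is not accepting. \qed

\end{document}
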